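# Co-Optimizing Distributed Energy Resources with Any Battery Size under Net Energy Metering

Claude

*Autonomous unpublished manuscript*

**Abstract**—A prosumer under net energy metering schedules flexible demands and a lossy battery as renewable generation is revealed. The myopic co-optimization (MCO) of Alahmed, Tong and Zhao does this in linear complexity, without the distribution of the renewables. It is known to be optimal when the battery can neither fill nor empty within the horizon. We remove this size assumption. We derive an exact formula for the gap between MCO and the clairvoyant schedule, and a necessary and sufficient condition for that gap to vanish. We then randomize the salvage value used by MCO. The resulting policy has the same complexity, remains optimal for large batteries, and has explicit gap bounds for every battery and renewable path. For flat tariffs and long horizons, in the worst case over concave utilities and renewables, its gap is within a factor 4 of that of the best distribution-free policy. The factor is 3/2 when the limits on charging and discharging stored energy are equal and divide the capacity. It is 1 when the battery can be filled or emptied in one interval, in which case the worst-case gap of MCO is at least twice as large.

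**Index Terms**—Battery storage, flexible demand, minimax regret, net energy metering, randomized algorithms.

## I. Introduction

Under net energy metering (NEM), exported energy earns less than imported energy costs. A prosumer therefore benefits from coordinating its behind-the-meter (BTM) distributed energy resources (DER): renewables, flexible demands and storage. The optimal coordination solves a stochastic dynamic program, which requires a probabilistic model of the renewables that a home controller rarely has.

Alahmed, Tong and Zhao [1] avoid this requirement with the myopic co-optimization (MCO). It values stored energy at the terminal salvage value, solves each interval in closed form, and clips the storage action to the state-of-charge (SoC) limits. Their optimality theorem [1, Thm. 2] states that MCO solves the dynamic program if

$$B>2T\tau\overline e\quad\text{and}\quad T\underline e/\rho<s<B-T\tau\overline e. \tag{1}$$

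Here $B$ is the capacity, $s$ the initial SoC, $T$ the horizon, $\overline e,\underline e$ the charging and discharging limits, and $\tau,\rho$ the efficiencies.

Condition (1) makes the capacity grow with the horizon. For the 13.5 kWh battery and 24-hour horizon simulated in [1], it restricts charging to less than 0.3 kW. Two questions remain for ordinary batteries. How much does MCO lose? Can a policy with the same information and complexity guarantee more?

### A. Related Work

The closest work is [1], which builds on the no-storage solution of [2] and studies the gap outside (1) by simulation. Yang et al. [3] add demand charges, establish a threshold structure, and evaluate a relax-and-clip algorithm by simulation. Su and El Gamal [4] show that greedy storage operation minimizes conventional generation when demand is inelastic.

Other online storage results use different assumptions or benchmarks. Lyapunov methods bound the long-run average cost under stochastic inputs [5], [6]. Chau et al. [7] give competitive ratios for purchasing cost, and Asgari and Neely [8] obtain optimal regret against a class of fixed policies. Trading against a clairvoyant is studied for independent prices in [9], [10], and for a bounded number of trades in [11]. We know of no earlier exact gap formula or minimax guarantee for the problem of [1].

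Several of our tools have precedents. Lemma 3 rests on the forward recursion for deterministic storage; see Tseng and Luo [12] and Girard [13]. Integrating over thresholds parallels the level-set method for total variation problems [14]. Random reservation prices, and their equivalence to fractional trading, are due to El-Yaniv et al. [15]. The quadratic profit of a uniform ladder of prices appears in market making [16]. Our main lower bound repeats the two-step example of Hill and Kertz [17].

### B. Summary of Results and Contributions

The first two results hold for concave utilities, lossy storage, time-varying tariffs and arbitrary renewable paths. They need only a range condition on the salvage value that is weaker than the one in [1].

First, Theorem 1 gives the exact gap between MCO and the clairvoyant schedule. Run a copy of MCO for every salvage value. The gap is the total amount by which the copies' actions would violate the SoC limits if applied to the actual battery. This yields a necessary and sufficient optimality condition, and [1, Thm. 2] is a special case.

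Second, Theorem 2 analyzes a randomized MCO (RMCO). It is optimal under (1) and has explicit gap bounds for every battery. If the clairvoyant gain from storage grows linearly in $T$, so does the gain of RMCO (Corollary 2). The gain of MCO can stay bounded on such paths.

Third, Theorem 3 gives lower bounds for flat tariffs, in the worst case over utilities. Over long horizons, RMCO is minimax optimal for batteries that can be filled or emptied in one interval, and within a factor 4 for every battery. For lossless batteries the factor tends to 1 as demand flexibility becomes small. We do not determine the exact constant for general rate-limited batteries.

### C. Mathematical Notations and Paper Organization

We write $[x]^\pm=\max\{\pm x,0\}$, and $\operatorname{dist}(x,I)$ for the distance from $x$ to an interval $I$. Integrals are oriented, so $\int_p^q=-\int_q^p$. Sec. II formulates the problem, Sec. III gives the guarantees, and Sec. IV gives the lower bounds. Sec. V contains an example and Sec. VI concludes. All proofs are in Appendix B.

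## II. Co-optimization Problem Formulation

### A. BTM DER Models

We use the model of [1]. In interval $t=0,\dots,T-1$, the prosumer observes the exogenous renewable generation $g_t\ge0$. It then chooses a consumption bundle $\boldsymbol d_t\in\mathcal D=\prod_{k=1}^K[0,\bar d_k]$ and a storage action $e_t\in[-\underline e,\overline e]$. The SoC obeys

$$s_{t+1}=s_t+\tau[e_t]^+-[e_t]^-/\rho\in[0,B],\qquad s_0=s\in[0,B],$$

with $\tau,\rho\in(0,1]$ and $B,\underline e,\overline e>0$. The utility $U_t(\boldsymbol d)=\sum_kU_{tk}(d_k)$ is concave, nondecreasing and continuously differentiable.

### B. NEM X Tariff Model

A net consumption $z$ costs $P_t(z)=\pi_t^+[z]^+-\pi_t^-[z]^-$, where $0\le\pi_t^-\le\pi_t^+$. The tariff is *flat* if these rates do not depend on $t$. Stored energy has terminal salvage value $\gamma$. Put

$$L=\min_t\pi_t^-/\tau,\qquad H=\rho\max_t\pi_t^+,\qquad \Delta=H-L,\qquad\theta_0=\frac{L+H}2 .$$

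We assume $\Delta>0$ and $L\le\gamma\le H$. The latter follows from the assumption $\max_t\pi_t^-/\tau\le\gamma\le\rho\min_t\pi_t^+$ of [1].

### C. Consumption and Storage Co-optimization

Problem $\mathcal P$ is to maximize, over causal policies,

$$\mathbb E\Big[\gamma(s_T-s)+\sum_{t=0}^{T-1}\big(U_t(\boldsymbol d_t)-P_t(\boldsymbol 1^\top\boldsymbol d_t+e_t-g_t)\big)\Big].$$

We work with the SoC increments $x_t=s_{t+1}-s_t\in[-a,b]$, where

$$a=\min\{\underline e/\rho,B\},\qquad b=\min\{\tau\overline e,B\}.$$

An increment $x$ requires the action $e(x)=\max\{x/\tau,\rho x\}$. Define

$$\phi_t(y)=\max_{\boldsymbol d\in\mathcal D}\{U_t(\boldsymbol d)-P_t(\boldsymbol 1^\top\boldsymbol d-y)\},\qquad h_t(x)=\phi_t(g_t-e(x))-\phi_t(g_t).$$

Consumption does not affect the future, so we take it to be optimal given $e_t$. The total reward is then the no-storage surplus $\sum_t\phi_t(g_t)$ plus the *storage gain*

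$$J(\boldsymbol x)=\sum_{t=0}^{T-1}\big(h_t(x_t)+\gamma x_t\big).$$

For a path $\boldsymbol g=(g_t)$, let $J^*$ be the maximum of $J$ over feasible schedules. This is the clairvoyant gain.

A causal policy $\mu$ is *distribution-free* if it uses only the model parameters, the observed renewables, and private randomness independent of $\boldsymbol g$. Its gap on a path is

$$G(\mu,\boldsymbol g)=J^*-\mathbb E_\mu J,$$

where the expectation is over the private randomness.

For any distribution of the renewables, $\mu$ falls short of the optimum of $\mathcal P$ by at most the mean of $G(\mu,\boldsymbol g)$. Equality holds for a deterministic path, which is a Markov process and so is allowed in [1]. Hence $\sup_{\boldsymbol g}G(\mu,\boldsymbol g)$ is exactly the worst-case optimality gap of $\mu$ in $\mathcal P$.

## III. Linear-Complexity Co-optimization for Any Battery

### A. Myopic Scheduling at an Arbitrary Salvage Value

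For $\theta\in[L,H]$, let $\xi_t(\theta)$ maximize $h_t(x)+\theta x$ over $[-a,b]$, with any fixed measurable tie-breaking rule. *Copy $\theta$* is the schedule

$$x_t^\theta=\max\{-s_t^\theta,\min\{\xi_t(\theta),B-s_t^\theta\}\},\qquad s_{t+1}^\theta=s_t^\theta+x_t^\theta,\qquad s_0^\theta=s. \tag{2}$$

Since $h_t$ is concave (Lemma 1), $x_t^\theta$ solves the myopic program of [1] with salvage value $\theta$. Thus MCO is copy $\gamma$.

Every copy has a closed form. Let $f_t(p)$ be the total consumption of a bundle maximizing $U_t(\boldsymbol d)-p\boldsymbol 1^\top\boldsymbol d$. Set $Z_t(p)=g_t-f_t(p)$ for $p\in[\pi_t^-,\pi_t^+]$, with $Z_t(p)=-\infty$ below this interval and $+\infty$ above it. Then we may take

$$\xi_t(\theta)=\min\{b,\tau[Z_t(\tau\theta)]^+\}-\min\{a,[Z_t(\theta/\rho)]^-/\rho\}. \tag{3}$$

### B. Optimality of MCO: A Necessary and Sufficient Condition

Let $C(\theta)=\sum_t[x_t^\theta]^+$ and $D(\theta)=\sum_t[x_t^\theta]^-$ be the total charge and discharge of copy $\theta$.

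**Theorem 1 (Exact gap of MCO).** *On every renewable path,*

$$J^*=\int_L^\gamma C(\theta)\,d\theta+\int_\gamma^HD(\theta)\,d\theta, \tag{4}$$

$$G(\mathrm{MCO},\boldsymbol g)=\sum_{t=0}^{T-1}\int_L^H\operatorname{dist}\big(s_t^\gamma+x_t^\theta,[0,B]\big)\,d\theta. \tag{5}$$

*Consequently, MCO solves $\mathcal P$ for every distribution concentrated on a set $\mathcal G$ of paths if and only if*

$$0\le s_t^\gamma+x_t^\theta\le B\quad\text{for all }\boldsymbol g\in\mathcal G,\text{ all }t,\text{ and almost all }\theta\in[L,H]. \tag{6}$$

*Proof.* See Appendix B. ∎

Condition (6) allows the SoC limits to bind any number of times. For example, with a flat tariff, inelastic demand and $L<\gamma<H$, all copies in $(L,H)$ coincide. MCO is then optimal for every $B$ and $T$, in agreement with [4].

**Corollary 1.** *On every path,*

$$G(\mathrm{MCO},\boldsymbol g)\le(H-\gamma)[Ta-s]^++(\gamma-L)[Tb+s-B]^+ .$$

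*Moreover, MCO has zero gap on every path if*

$$T=1\quad\text{or}\quad Ta\le s\le B-Tb. \tag{7}$$

*Proof.* See Appendix B. ∎

The second half of (1) implies (7). Corollary 1 therefore contains [1, Thm. 2] and shows that its first hypothesis is unnecessary.

### C. Randomized Myopic Co-optimization

The policy RMCO has three steps.

1. Draw $\theta$ once, uniformly from $[L,H]$.
2. Follow copy $\theta$ until the first $t$ at which $t=T-1$ or $(T-t)a\le s_t\le B-(T-t)b$.
3. From that interval on, run MCO with salvage value $\gamma$ from the current SoC.

Define

$$\kappa=\frac{ab}{a+b},\qquad \chi=\frac{4(\gamma-\theta_0)^2}{\Delta^2}\in[0,1],\qquad w_t=\xi_t(H-)-\xi_t(L+).$$

The *flexibility* $w_t$ measures how much the unclipped action responds to the salvage value.

**Theorem 2 (Guarantee for every battery).** *RMCO has zero gap on every path under (7). For all parameters and every path,*

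$$G(\mathrm{RMCO},\boldsymbol g)\le\Delta\cdot\min\Big\{\frac{(T+\chi)B}{8},\ \ \frac14\sum_{t=0}^{T-1}w_t,\ \ \frac{3(T\max\{a,b\}+B)}{16},\ \ \frac{T\kappa}{2}+B\Big\}. \tag{8}$$

*Under a flat tariff, $w_t\le\big(f_t(\pi^-)-f_t(\pi^+)\big)/\rho$.*

*Proof.* See Appendix B. ∎

The quantity $f_t(\pi^-)-f_t(\pi^+)$ is the width of the net-zero zone of a prosumer without storage [2]. Under a flat tariff, it thus gives a guarantee that is independent of the capacity, the rate limits and the initial SoC.

**Corollary 2 (Share of the storage gain).** *Let $m=\min\{B,a+b\}$. On every path,*

$$\mathbb E_{\mathrm{RMCO}}J\ \ge\ \frac{2\big([J^*-B\Delta/2]^+\big)^2}{Tm\Delta}-\frac{B\Delta}{2}. \tag{9}$$

*Proof.* See Appendix B. ∎

So if the clairvoyant gains $v$ per interval in the long run, RMCO gains at least $2v^2/(m\Delta)$. MCO has no such guarantee (Sec. V).

### D. Implementation Complexity and Decentralization

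RMCO runs a single copy. Evaluating (3) takes $O(K)$ evaluations of device demand functions. The consumptions then follow from the no-storage rule of [2], applied to the supply $g_t-e_t$. The computation is that of MCO plus one random draw, and it suffices to broadcast $g_t-e_t$ to the devices.

Averaging the increments of RMCO over $\theta$ gives a deterministic, causal and feasible policy. By concavity of $J$, it also satisfies (8) and (9). It must track all the copies, so we do not claim linear complexity for it.

## IV. Limits of Distribution-Free Co-optimization

Fix a flat tariff, the battery, $s$, $\gamma$ and $T$. The minimax gap is

$$\Gamma^*=\sup_U\ \inf_\mu\ \sup_{\boldsymbol g}\ G(\mu,\boldsymbol g).$$

The outer supremum is over sets of devices and their utilities. The infimum is over distribution-free policies, which may be randomized, may depend on $U$, and may use unlimited computation. Let $\Gamma^{\rm MCO}$ and $\Gamma^{\rm RMCO}$ be $\sup_U\sup_{\boldsymbol g}G$ for the two policies. Put $M=\max\{H-\gamma,\gamma-L\}\ge\Delta/2$.

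**Theorem 3 (Lower bounds for flat tariffs).**

*(i) If $L<\gamma<H$, then $\Gamma^*=0$ if and only if (7) holds.*

*(ii) Let $N=\lceil B/a\rceil+\lceil B/b\rceil$ and $n=\lfloor T/N\rfloor-1$. Then*

$$\Gamma^*\ge\frac{nB\Delta}{4}-|\gamma-\theta_0|B,\qquad\Gamma^{\rm MCO}\ge nBM .$$

*(iii) If $a=b=B$, $s=0$, $\gamma=\theta_0$ and $T$ is even, then $\Gamma^*=\Gamma^{\rm RMCO}=TB\Delta/8$.*

*(iv) Let $\tau=\rho=1$ and $0<w\le\min\{a,b\}$. If the utilities are restricted so that always $w_t\le w$, then (ii) holds with $N=\lceil B/w\rceil+\lceil B/\min\{a,b\}\rceil$.*

*Proof.* See Appendix B. ∎

By (i), outside (7) no distribution-free policy can be exactly optimal for all utilities. Table I compares (8) with (ii) and (iv). Its third row uses $N\le2B/\kappa$. In its last row, $o(1)$ refers to $w/\min\{a,b\}\to0$.

**Table I. Worst-case gap per interval as $T\to\infty$, flat tariff.**

| Setting | Any distribution-free policy, at least | RMCO, at most | MCO, at least |
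|---|---|---|---|
| $a=b=B$ | $B\Delta/8$ | $B\Delta/8$ | $BM/2$ |
| $a=b$, $B/a$ an integer | $a\Delta/8$ | $3a\Delta/16$ | $aM/2$ |
| Any battery | $\kappa\Delta/8$ | $\kappa\Delta/2$ | $\kappa M/2$ |
| Lossless, $w_t\le w$ | $(1-o(1))w\Delta/4$ | $w\Delta/4$ | $(1-o(1))wM$ |

In the first row, and asymptotically in the last, RMCO attains the minimax constant. There the worst-case gap of MCO is larger by a factor of at least $4M/\Delta\in[2,4]$. In the second row it is larger by a factor of at least $4/3$.

When $a=b=B$, the leading term of (9) cannot be improved either.

**Proposition 1.** *Let the tariff be flat, $a=b=B$ and $T\ge2$. For each integer $k\ge1$ there is a utility such that every distribution-free policy $\mu$ has a path on which*

$$J^*\ge\frac{(T-1)B\Delta}{2k}-B\Delta,\qquad\mathbb E_\mu J\le\frac{(T-1)B\Delta}{2k^2}+\frac32B\Delta .$$

*Proof.* See Appendix B. ∎

## V. Numerical Illustration

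The following example is computed by hand. Take a lossless battery with $a=b=B=1$ and $s=0$. Let $\pi^-=0.1$, $\pi^+=0.4$, $\gamma=0.2$ and $T=2n$. Suppose that the renewables make $h_t(x)$ alternate between $-0.3x$ and $-0.4x$ on $[-1,1]$.

Copies with $\theta\in(0.3,0.4)$ charge and discharge once in each pair of intervals. Copies with $\theta<0.3$ stay empty. By (4), $J^*=0.1n$.

MCO gains nothing, so it need not be optimal even when one SoC limit binds throughout the horizon. RMCO draws an active copy with probability $1/3$ and gains $n/30$ in expectation. This equals the leading term of (9).

## VI. Conclusion

The myopic schedules at all salvage values determine the clairvoyant gain and the exact gap of MCO. Following one of them at random gives a linear-complexity policy with guarantees for every battery size.

Several questions remain. For $a=b$ with $B/a\ge2$ an integer, we locate the minimax gap per interval only between $a\Delta/8$ and $3a\Delta/16$. Our lower bounds concern flat tariffs, and policies that exploit a known time-of-use pattern may do better. Finally, the comparison with MCO is a worst-case one. It does not show that RMCO is better on typical solar days, where [1] reports small gaps.

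## Appendix A: Nomenclature

| Symbol | Meaning |
|---|---|
| $a,b$ | Largest SoC decrease and increase in one interval |
| $L,H,\Delta,\theta_0$ | Endpoints, length and midpoint of the range of salvage values |
| $h_t,J,J^*$ | Stage gain, storage gain, clairvoyant gain |
| $\xi_t(\theta),x_t^\theta,s_t^\theta$ | Unclipped increment, increment and SoC of copy $\theta$ |
| $C(\theta),D(\theta)$ | Total charge and discharge of copy $\theta$ |
| $G,\Gamma^*$ | Gap on a path, minimax gap |

## Appendix B: Preliminaries and Proofs

### A. Preliminary: Lemmas 1–3

Fix a path. For a function of $\theta$, let $\operatorname{osc}$ denote its supremum minus its infimum over $(L,H)$.

We use the following envelope identity. Suppose that $\Psi(\theta)=\max_u\{F(u)+\theta\ell(u)\}$ is attained at $u(\theta)$, with $\ell$ bounded. Then $\Psi$ is convex with subgradient $\ell(u(\theta))$, so

$$\Psi(q)-\Psi(p)=\int_p^q\ell(u(\theta))\,d\theta. \tag{10}$$

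**Lemma 1 (Stage structure).** *The function $h_t$ is concave, $h_t(0)=0$, and (3) maximizes $h_t(x)+\theta x$ over $[-a,b]$. Let $c_t$ be the right derivative of $-h_t$. There is $p_t\in[L,H]$ such that $c_t(y)\le p_t\le c_t(y')$ whenever $y<0<y'$. Hence $0$ maximizes $h_t(x)+p_tx$, and $\xi_t(\theta)$ and $x_t^\theta$ are nonnegative for $\theta>p_t$ and nonpositive for $\theta<p_t$.*

*Proof.* The payment $P_t$ is convex with slopes in $[\pi_t^-,\pi_t^+]$. So $\phi_t$ is concave with slopes in the same interval, and in particular is nondecreasing. As $e(\cdot)$ is convex, $h_t$ is concave.

For $y>0$ we have $c_t(y)\ge\pi_t^-/\tau\ge L$. For $y<0$ we have $c_t(y)\le\rho\pi_t^+\le H$. Take $p_t=\max\{L,c_t(0-)\}$. The sign statements follow because $h_t(x)+\theta x$ has right derivative $\theta-c_t(x)$, and $x_t^\theta$ lies between $0$ and $\xi_t(\theta)$.

It remains to verify (3). For $p\in[\pi_t^-,\pi_t^+]$ we have $P_t(z)\ge pz$, with equality at $z=0$. Hence

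$$\phi_t(y)-py\le\max_{\boldsymbol d\in\mathcal D}\{U_t(\boldsymbol d)-p\boldsymbol 1^\top\boldsymbol d\}, \tag{11}$$

with equality when $y$ is the total consumption of a maximizing bundle. For $p$ outside that interval, $\phi_t(y)-py$ is monotone in $y$.

Taking $p=\tau\theta$ shows that the first term of (3) is optimal on $[0,b]$. Taking $p=\theta/\rho$ shows that the second term, with its sign, is optimal on $[-a,0]$. Since $Z_t$ is nondecreasing and $\tau\theta\le\theta/\rho$, at most one term is nonzero. So (3) is optimal on $[-a,b]$. ∎

**Lemma 2 (Ordering of the copies).** *The functions $\xi_t(\theta)$, $s_t^\theta$ and $\xi_t(\theta)-x_t^\theta$ are nondecreasing in $\theta$. With $\delta_t=\operatorname{osc}s_t^\theta$,*

$$\operatorname{osc}x_t^\theta\le\min\{B,\ 2w_t+\delta_t-\delta_{t+1}\}.$$

*Proof.* Adding the optimality inequalities at $\theta$ and $\theta'$ gives $(\theta-\theta')(\xi_t(\theta)-\xi_t(\theta'))\ge0$. Suppose that $s_t^\theta$ is nondecreasing. Then so is $u=s_t^\theta+\xi_t(\theta)$. Let $\Pi$ be the projection onto $[0,B]$. Both $s_{t+1}^\theta=\Pi(u)$ and $\xi_t(\theta)-x_t^\theta=u-\Pi(u)$ are nondecreasing in $u$, which completes the induction.

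For $\theta>\theta'$,

$$x_t^\theta-x_t^{\theta'}=(s_{t+1}^\theta-s_{t+1}^{\theta'})-(s_t^\theta-s_t^{\theta'})$$

is a difference of two numbers in $[0,B]$. This gives the first bound.

The monotone function $\xi_t(\theta)-x_t^\theta=\xi_t(\theta)+s_t^\theta-s_{t+1}^\theta$ has oscillation $w_t+\delta_t-\delta_{t+1}$. Adding $\operatorname{osc}\xi_t=w_t$ gives the second bound. ∎

**Lemma 3 (Clairvoyant gain).** $\displaystyle J^*=\sum_t\int_{p_t}^\gamma x_t^\theta\,d\theta$.

*Proof.* Let $\Phi_t(\theta)$ be the maximum of $\sum_{i<t}h_i(x_i)+\theta(s_t-s)$ over feasible schedules for the first $t$ intervals. Then $\Phi_0=0$ and $\Phi_T(\gamma)=J^*$.

We claim that some maximizer ends at SoC $s_t^\theta$. This holds for $t=0$. Assume it for $t$, and drop the constraint $s_{t+1}\in[0,B]$ from the problem defining $\Phi_{t+1}(\theta)$. The last interval then separates, so the relaxed problem has a maximizer ending at $u=s_t^\theta+\xi_t(\theta)$.

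Now fix the final SoC $y$ in the relaxed problem. The resulting value is concave in $y$, on an interval containing $s$ and $u$, and is largest at $u$. Its maximum over $[0,B]$ is therefore attained at $\Pi(u)=s_{t+1}^\theta$. This proves the claim.

Apply (10) to $\Phi_{t+1}$ and $\Phi_t$, and subtract:

$$\Phi_{t+1}(\gamma)-\Phi_t(\gamma)=\Phi_{t+1}(p_t)-\Phi_t(p_t)+\int_{p_t}^\gamma x_t^\theta\,d\theta .$$

Finally, $\Phi_{t+1}(p_t)=\Phi_t(p_t)$, because $h_t(x)+p_tx\le0$ and $x=0$ is always feasible. Sum over $t$. ∎

### B. Proof of Theorem 1

By the signs in Lemma 1,

$$\int_{p_t}^\gamma x_t^\theta\,d\theta=\int_L^\gamma[x_t^\theta]^+d\theta+\int_\gamma^H[x_t^\theta]^-d\theta .$$

Lemma 3 now gives (4).

Let $\hat x_t(\theta)$ be the projection of $\xi_t(\theta)$ onto $[-s_t^\gamma,B-s_t^\gamma]$. It maximizes $h_t(x)+\theta x$ over the increments feasible from $s_t^\gamma$. This maximum is $0$ at $\theta=p_t$, and is $h_t(x_t^\gamma)+\gamma x_t^\gamma$ at $\theta=\gamma$. By (10) and Lemma 3,

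$$G(\mathrm{MCO},\boldsymbol g)=\sum_t\int_{p_t}^\gamma\big(x_t^\theta-\hat x_t(\theta)\big)\,d\theta. \tag{12}$$

Let $V_t(\theta)$ be the integrand of (5).

*Case I ($\theta<\gamma$).* Here $s_t^\gamma\ge s_t^\theta$, so $s_t^\gamma+x_t^\theta\ge0$ and $V_t(\theta)=[s_t^\gamma+x_t^\theta-B]^+$. This vanishes if $\theta<p_t$. If $\theta>p_t$, then $\hat x_t(\theta)=\min\{x_t^\theta,B-s_t^\gamma\}$, so $V_t(\theta)=x_t^\theta-\hat x_t(\theta)$.

*Case II ($\theta>\gamma$).* Here $s_t^\gamma\le s_t^\theta$, so $s_t^\gamma+x_t^\theta\le B$ and $V_t(\theta)=[s_t^\gamma+x_t^\theta]^-$. This vanishes if $\theta>p_t$. If $\theta<p_t$, then $\hat x_t(\theta)=\max\{x_t^\theta,-s_t^\gamma\}$, so $V_t(\theta)=\hat x_t(\theta)-x_t^\theta$.

Thus the $t$-th term of (12) equals $\int_L^HV_t(\theta)\,d\theta$, which proves (5). The gap vanishes on all of $\mathcal G$ exactly when (6) holds. By Sec. II-C, this is equivalent to optimality for every distribution concentrated on $\mathcal G$. ∎

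### C. Proof of Corollary 1

We have $s_t^\gamma\ge[s-ta]^+$. For $\theta>\gamma$, Case II gives

$$V_t(\theta)\le\big[a-[s-ta]^+\big]^+=[(t+1)a-s]^+-[ta-s]^+ .$$

These terms sum to $[Ta-s]^+$. For $\theta<\gamma$, the same argument with $B-s$ and $b$ gives $[Tb+s-B]^+$. Integrate over $\theta$.

If $T=1$, the gap is zero because all copies start at $s$, so $V_0=0$. ∎

### D. Proof of Theorem 2

When RMCO switches to $\gamma$, the remaining problem satisfies (7). By Corollary 1, the continuation is then the best possible on every path. This proves the first claim. It also shows that RMCO gains at least $J(\boldsymbol x^\theta)$ when it draws $\theta$. It suffices to bound $\bar G=J^*-\mathbb E_\theta J(\boldsymbol x^\theta)$.

Replace $h_t(x)$ by $(h_t(x)+Lx)/\Delta$, and each salvage value $\theta$, including $\gamma$, by $(\theta-L)/\Delta$. The copies are unchanged and $J$ is divided by $\Delta$. We may therefore take $L=0$ and $H=1$ in Parts I–IV, so that $\chi=(1-2\gamma)^2$.

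*Part I (decomposition).* Put

$$\sigma(\theta)=s_T^\theta-s=C(\theta)-D(\theta),\qquad A_t(\theta)=h_t(x_t^\theta)+\theta x_t^\theta .$$

Then

$$J(\boldsymbol x^\theta)=\sum_tA_t(\theta)+(\gamma-\theta)\sigma(\theta). \tag{13}$$

For any bounded weight function $\nu$, (4) can be written as

$$J^*=\int_0^1\big(\nu C+(1-\nu)D+(\mathbb 1\{\theta<\gamma\}-\nu)\sigma\big)\,d\theta. \tag{14}$$

Hence $\bar G=\sum_tR_t+E$, where

$$R_t=\int_0^1\big(\nu[x_t^\theta]^++(1-\nu)[x_t^\theta]^--A_t\big)\,d\theta,\qquad E=\int_0^1\omega\sigma\,d\theta,$$

and $\omega(\theta)=\mathbb 1\{\theta<\gamma\}-\nu(\theta)-\gamma+\theta$.

Put $\Omega(z)=\int_z^1\omega\,d\theta$. If $\int_0^1\nu=1/2$, then $\Omega(0)=\Omega(1)=0$. Since $\sigma$ is nondecreasing, integration by parts then gives

$$E=\int_{(0,1)}\Omega\,d\sigma\le\delta_T\max\Omega,\qquad\delta_T\le B. \tag{15}$$

For $y\ne0$, let $\Lambda_t(y)$ be the set of $\theta\in(0,1)$ for which $y$ lies strictly between $0$ and $x_t^\theta$. Let $\lambda_t(y)$ be its measure. For such $\theta$, the point $y$ also lies strictly between $0$ and the maximizer $\xi_t(\theta)$. So $\theta\ge c_t(y)$ if $y>0$, and $\theta\le c_t(y)$ if $y<0$.

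Since $A_t(\theta)=\int_0^{x_t^\theta}(\theta-c_t(y))\,dy$, Fubini's theorem gives

$$\int_0^1A_t\,d\theta=\int_{-a}^b\int_{\Lambda_t(y)}|\theta-c_t(y)|\,d\theta\,dy\ \ge\ \frac12\int_{-a}^b\lambda_t(y)^2\,dy. \tag{16}$$

The inequality holds because $\Lambda_t(y)$ lies on one side of $c_t(y)$. Likewise,

$$\int_0^1\big(\nu[x_t^\theta]^++(1-\nu)[x_t^\theta]^-\big)d\theta=\int_0^b\!\int_{\Lambda_t(y)}\nu\,d\theta\,dy+\int_{-a}^0\int_{\Lambda_t(y)}(1-\nu)\,d\theta\,dy. \tag{17}$$

*Part II (first two bounds).* Take $\nu=1/2$. By (16) and (17),

$$R_t\le\frac12\int_{-a}^b\lambda_t(1-\lambda_t)\,dy\le\frac18\operatorname{osc}x_t^\theta,$$

because $\lambda_t(y)\in\{0,1\}$ for $y$ outside $[\inf_\theta x_t^\theta,\sup_\theta x_t^\theta]$. Also,

$$\Omega(z)=\frac{z(1-z)}2-\min\{z(1-\gamma),\gamma(1-z)\}.$$

This is the larger of $z(\gamma-\frac12-\frac z2)$ and $(1-z)(\frac12-\gamma-\frac{1-z}2)$. Each is at most $\chi/8$. By (15),

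$$\bar G\le\frac18\Big(\sum_t\operatorname{osc}x_t^\theta+\chi\delta_T\Big).$$

Lemma 2 bounds the sum both by $TB$ and by $2\sum_tw_t-\delta_T$. Since $\chi\le1$, the first two bounds in (8) follow.

*Part III (third bound).* Take $\nu(\theta)=\frac34-\frac\theta2$, so that $1-\nu(\theta)=\nu(1-\theta)$. Now

$$\Omega(z)=\frac{3z(1-z)}4-\min\{z(1-\gamma),\gamma(1-z)\}\le\frac3{16},$$

so $E\le3B/16$. Define the nonincreasing function

$$q(c)=\int_0^{1-c}\Big[\nu(c)-\frac{3z}2\Big]^+dz,\qquad c\in[0,1].$$

Use (17) and the equality in (16) to write $R_t$ as an integral over $y$. Put $c=c_t(y)$.

- Let $y>0$. Then $c\ge p_t$, and $\Lambda_t(y)$ is empty if $c>1$. Otherwise, at $\theta=c+z$ the inner integrand is $\nu(c)-3z/2$. The inner integral is at most $q(c)\le q(p_t)$.
- Let $y<0$. Then $c\le p_t$, and $\Lambda_t(y)$ is empty if $c<0$. Otherwise, at $\theta=c-z$ the inner integrand is $\nu(1-c)-3z/2$. The inner integral is at most $q(1-c)\le q(1-p_t)$.

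Therefore $R_t\le\max\{a,b\}\big(q(p_t)+q(1-p_t)\big)$.

It remains to show that $q(p)+q(1-p)\le3/16$. By symmetry, let $p\le1/2$. We always have $q(c)\le\nu(c)^2/3$. If $p\ge1/4$, then $\nu(p)\in[\frac12,\frac58]$, and the sum is at most

$$\frac{\nu(p)^2+(1-\nu(p))^2}3\le\frac{17}{96}<\frac3{16}.$$

If $p\le1/4$, then $q(1-p)=(p-p^2)/4$, and the sum is at most

$$\Big(\frac3{16}-\frac p4+\frac{p^2}{12}\Big)+\frac{p-p^2}4=\frac3{16}-\frac{p^2}6 .$$

*Part IV (fourth bound).* Take the constant $\nu=a/(a+b)$. By (16), (17) and $\nu\lambda-\lambda^2/2\le\nu^2/2$,

$$R_t\le\frac{b\nu^2+a(1-\nu)^2}2=\frac\kappa2 .$$

The function $\omega$ differs from that of Part II by the constant $\frac12-\nu$, and $|\sigma|\le B$. So $E\le B/8+B/2\le B$.

*Part V (flat tariffs).* Return to the original units. For $\theta\in(L,H)$, both $\tau\theta$ and $\theta/\rho$ lie in $(\pi^-,\pi^+)$. By (3), $\xi_t(\theta)$ lies between the values of

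$$z\mapsto\min\{b,\tau[z]^+\}-\min\{a,[z]^-/\rho\}$$

at $g_t-f_t(\pi^-)$ and at $g_t-f_t(\pi^+)$. This map is $(1/\rho)$-Lipschitz, which gives the bound on $w_t$. Other tie-breaking rules change $\xi_t$ at only countably many points, and so give the same $w_t$. ∎

### E. Proof of Corollary 2

Normalize as above, and put $Q=\int_0^1(C+D)\,d\theta=\sum_t\int\lambda_t\,dy$.

Each $\lambda_t$ vanishes outside the smallest interval containing $0$ and the values $x_t^\theta$, $\theta\in(0,1)$. This interval has length at most $m$, by Lemma 2 and $a,b\le B$. By (16) and the Cauchy–Schwarz inequality,

$$\sum_t\int_0^1A_t\,d\theta\ge\frac{Q^2}{2Tm}.$$

Since $|\sigma|\le B$, (13) gives $\mathbb E_\theta J(\boldsymbol x^\theta)\ge Q^2/(2Tm)-B/2$. Equation (14) with $\nu=1/2$ gives $Q\ge2[J^*-B/2]^+$. Combine the two and restore the units. ∎

### F. Preliminary: Lemma 4

The tariff is flat from here on. Let $\theta\in[L,H]$. An interval has *type $(\theta,+)$ with reach $\ell$* if $h_t(x)\le-\theta x$ for all $x$, with equality on $[0,\ell]$. It has *type $(\theta,-)$ with reach $\ell$* if the same inequality holds, with equality on $[-\ell,0]$. Unless stated otherwise, the reaches are $b$ and $a$, respectively.

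**Lemma 4 (Realizing types).** *For any finite list of types, there is one time-invariant utility under which each type is produced by some value of $g_t\ge0$.*

*Proof.* Use one device per type, with linear utility. For $(\theta,+)$, give it slope $p=\tau\theta$ and limit $\ell/\tau$. For $(\theta,-)$, give it slope $p=\theta/\rho$ and limit $\rho\ell$. All these slopes lie in $[\pi^-,\pi^+]$.

Serve the devices in order of decreasing slope. Each device then occupies a block $I$ of total consumption, and every $y\in I$ is the total of a bundle that is optimal at that device's slope $p$. By (11), if $g_t\in I$, then $h_t(x)\le-p\,e(x)$, with equality when $g_t-e(x)\in I$.

Take $g_t$ at the right end of $I$ for $(\theta,+)$, and at the left end for $(\theta,-)$. The claim follows from $e(x)=\max\{x/\tau,\rho x\}$. ∎

### G. Proof of Theorem 3

*Part (i).* Sufficiency is Corollary 1. For necessity, let $T\ge2$ and $s<Ta$, and put $\theta=(\gamma+H)/2$.

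- If $s>0$, give the first $T-1$ intervals type $(\theta,-)$. Set $y_0=[s-(T-1)a]^+$ and $y_1=\min\{a,s\}$.
- If $s=0$, give them type $(\theta,+)$. Set $y_0=0$ and $y_1=\min\{a,b\}$.

In both cases $y_0<y_1\le a$. A schedule with $s_{T-1}=y$ gains at most $(\theta-\gamma)(s-y)$ in these intervals. Equality is attainable for $y=y_0$ and for $y=y_1$.

Let $\bar y$ be the policy's expected value of $s_{T-1}$. If the last interval has type $(\gamma,+)$, the gap is at least $(\theta-\gamma)(\bar y-y_0)$. If it has type $(H,-)$, the gap is at least $(H-\theta)(y_1-\bar y)$. The average of these two bounds is $(H-\gamma)(y_1-y_0)/4>0$.

The case $s>B-Tb$ is the mirror image. Exchange $s$ with $B-s$, $a$ with $b$, $H$ with $L$, and the signs of the types.

*Part (ii), bound on $\Gamma^*$.* Assume $n\ge1$, since otherwise the bounds are trivial. Write

$$J=J_0+(\gamma-\theta_0)(s_T-s),\qquad J_0=\sum_t\big(h_t(x_t)+\theta_0x_t\big).$$

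We use three kinds of phases.

- A *high phase* has $\lceil B/a\rceil$ intervals of type $(H,-)$.
- A *low phase* has $\lceil B/b\rceil$ intervals of type $(L,+)$.
- A *middle phase* has $\lceil B/b\rceil$ intervals of type $(\theta_0,+)$ if it follows a high phase. It has $\lceil B/a\rceil$ intervals of type $(\theta_0,-)$ if it follows a low phase.

Start with a high phase and then run $n$ rounds. Each round is a middle phase followed by a high or a low phase, chosen by an independent fair coin. A high or low phase and the next middle phase together last $N$ intervals. The total length is thus at most $(n+1)N\le T$. Give the remaining intervals type $(\theta_0,+)$.

In the initial phase, the clairvoyant empties the battery and earns $s\Delta/2$ in $J_0$. No policy earns more. In each middle phase, the clairvoyant fills the battery if a high phase comes next, and empties it otherwise. It either stays put or moves in the direction that the phase allows at no cost in $J_0$. It then earns $B\Delta/2$ in the next phase. It idles in the remaining intervals.

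A causal policy earns at most $0$ in intervals of type $(\theta_0,\pm)$. Its SoC $y$ at the end of a middle phase is independent of that round's coin. It earns at most $y\Delta/2$ in a high phase and at most $(B-y)\Delta/2$ in a low phase. Its expected earning per round is therefore at most $B\Delta/4$.

The expected difference in $J_0$ is thus at least $nB\Delta/4$. Passing to $J$ changes the difference by at most $|\gamma-\theta_0|B$. Some path has a gap at least as large as the average. By Lemma 4, one utility realizes all the paths.

*Part (ii), bound on $\Gamma^{\rm MCO}$.* Suppose that $M=H-\gamma$, the other case being the mirror image. Let $0<\varepsilon<M$. Repeat the following cycle $n+1$ times: $\lceil B/b\rceil$ intervals of type $(\gamma+\varepsilon,+)$, then a high phase. Give the remaining intervals type $(\gamma+\varepsilon,+)$.

On this path $h_t(x)+\gamma x<0$ for all $x>0$. So MCO never charges, and it gains at most $Ms\le MB$. Filling and emptying the battery in each cycle gains at least $(n+1)(M-\varepsilon)B$. Let $\varepsilon\to0$.

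*Part (iii).* Every phase lasts one interval. Since $s=0$, we omit the initial phase, begin with type $(\theta_0,+)$, and run $T/2$ rounds. As $J=J_0$, this gives $\Gamma^*\ge TB\Delta/8$. Theorem 2 with $\chi=0$ gives $\Gamma^*\le\Gamma^{\rm RMCO}\le TB\Delta/8$.

*Part (iv).* Use three linear devices, with slopes $H,\theta_0,L$ and limits $a,w,b$. Then $f_t(\theta)\in[a,a+w]$ on $(L,H)$, so $w_t\le w$ by (3).

As in Lemma 4, $g_t=0$ gives type $(H,-)$ and $g_t=a+w+b$ gives type $(L,+)$. The values $g_t=a$ and $g_t=a+w$ give types $(\theta_0,-)$ and $(\theta_0,+)$ with reach $w$.

Repeat the proof of (ii) with middle phases of length $\lceil B/w\rceil$. The initial phase and each round last at most $N$ intervals. For MCO, replace the slope $\theta_0$ by $\gamma\pm\varepsilon$, and let the first part of each cycle last $\lceil B/w\rceil$ intervals. ∎

### H. Proof of Proposition 1

Let $(j_t)$ be the simple random walk on $\{0,\dots,k\}$ with $j_0=0$, which always steps inward from an endpoint. Put $\vartheta_t=L+j_t\Delta/k$. Give interval $t$ type $(\vartheta_t,-)$ after an upward step, and type $(\vartheta_t,+)$ otherwise. Lemma 4 realizes all these types with one utility.

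Summation by parts gives, for every feasible schedule,

$$J\le\sum_{t=1}^{T-1}s_t(\vartheta_t-\vartheta_{t-1})+(L-\gamma)s+(\gamma-\vartheta_{T-1})s_T. \tag{18}$$

The last two terms have a sum in $[-B\Delta,B\Delta]$.

The clairvoyant can take $s_t=B\,\mathbb 1\{j_t>j_{t-1}\}$ for $1\le t<T$, and $s_T=s_{T-1}$. Each increment then has the sign of its interval's type, so (18) is an equality. At least $(T-1)/2$ steps are upward. This gives the bound on $J^*$ on every path.

For a causal policy, $s_t$ is chosen before $j_t$ is revealed. The walk has positive drift only at $0$. So (18) gives

$$\mathbb EJ\le\frac{B\Delta}kN_0+B\Delta,$$

where $N_0$ is the expected number of $t\le T-2$ with $j_t=0$.

The process $(k-j_t)^2$ has drift $1-2k$ at $j_t=0$ and drift $1$ elsewhere. Hence

$$0\le\mathbb E(k-j_{T-1})^2=k^2+T-1-2kN_0 .$$

So $N_0\le(T-1+k^2)/(2k)$. The bound on $\mathbb E_\mu J$ therefore holds on average over the walk, and thus on some path. ∎

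## References

[1] A. S. Alahmed, L. Tong, and Q. Zhao, "Co-optimizing distributed energy resources in linear complexity under net energy metering," arXiv:2208.09781.

[2] A. S. Alahmed and L. Tong, "On net energy metering X: Optimal prosumer decisions, social welfare, and cross-subsidies," *IEEE Trans. Smart Grid*, 2023.

[3] R. Yang, G. Shen, A. S. Alahmed, and C. Fan, "Joint scheduling of DER under demand charges: Structure and approximation," arXiv:2506.21510.

[4] H.-I. Su and A. El Gamal, "Limits on the benefits of energy storage for renewable integration," arXiv:1109.3841.

[5] L. Huang, J. Walrand, and K. Ramchandran, "Optimal demand response with energy storage management," arXiv:1205.4297.

[6] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," arXiv:1405.7789.

[7] C.-K. Chau, G. Zhang, and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," arXiv:1511.07559.

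[8] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262.

[9] J. Correa, A. Cristi, P. Dütting, M. Hajiaghayi, J. Olkowski, and K. Schewior, "Trading prophets," in *Proc. ACM EC*, 2023.

[10] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285.

[11] S. P. Y. Fung, "Optimal online two-way trading with bounded number of transactions," arXiv:1706.05320.

[12] P. Tseng and Z.-Q. Luo, "On computing the nested sums and infimal convolutions of convex piecewise-linear functions," *J. Algorithms*, 1996.

[13] R. Girard, "Exact value functions and sensitivities for energy storage by fast Legendre transforms," arXiv:2610.31213.

[14] A. Chambolle and J. Darbon, "On total variation minimization and surface evolution using parametric maximum flows," *Int. J. Comput. Vis.*, 2009.

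[15] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, 2001.

[16] T. Chakraborty and M. Kearns, "Market making and mean reversion," in *Proc. ACM EC*, 2011.

[17] T. P. Hill and R. P. Kertz, "Additive comparisons of stop rule and supremum expectations of uniformly bounded independent random variables," *Proc. Amer. Math. Soc.*, 1981.
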